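# Edgewise Estimation and Sparse Selection of Poisson Vector Autoregressions without Stability Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of count time series are commonly described by Poisson generalized vector autoregressions, whose log conditional means are linear in past counts. With positive coefficients these processes can have infinite means or explode. Existing high-dimensional guarantees therefore exclude such coefficients or saturate the feedback. This paper gives guarantees for the unmodified model, from one trajectory of length $T$ in dimension $M$.

For an order-1 process, let $Q$ exceed $\log T$ and an absolute constant. Suppose component $m$ has at most $Q$ parents, nonzero coefficients of magnitude between $1/Q$ and $\log Q$, and an intercept of magnitude at most $Q$. With probability $1-\delta$, a polynomial-time estimator has error at most $\mathrm{poly}(Q)\sqrt{\log(MT/\delta)/N_{mj}}$ in every coefficient $a_{mj}$, provided the counts of $m$ do not exceed $e^Q$. Here $N_{mj}$ is the observed number of times that a nonzero count of $j$ is followed by a nonzero count of $m$. A correction term covers larger counts. The rest of the network is unrestricted and may explode, and the dependence on $M$ and $N_{mj}$ is optimal in the worst case.

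For any fixed order, with in-degrees and parameter magnitudes bounded as above by a fixed constant, $O(\log M)$ observations give exact selection under a quantile condition on the counts. The condition holds whenever excitatory paths have bounded length and form no cycles. In one such network, the LASSO with unstandardized covariates misses an edge for every penalty and every resample, even when $T$ is nearly linear in $M$. The constants in the upper bounds are very large.

## 1 Introduction

Neuroscience, epidemiology, and ecology produce large collections of count series, and a common aim is to determine which series influence which others. Poisson regression of each series on the lagged counts, with a log link, accommodates both excitation and inhibition. Ruiz (2020) calls the resulting process a Poisson generalized vector autoregression (GVAR) and develops empirical resampling methods for selecting its support.

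That work identifies two difficulties. The first is instability: finite moments are established only when the graph of positive coefficients has no path of length two. The second is *pseudo-unidentifiability*: a component can remain at zero, so that the data say little about its coefficients. Instability is a practical concern, since log-linear models fitted to spike trains often diverge in simulation (Gerhard et al., 2017).

**Existing guarantees.** Theory has so far been obtained by enforcing stability. Hall et al. (2019) bound the Frobenius error of the LASSO when all coefficients are nonpositive. Mark et al. (2019) allow both signs, but clip the lagged counts in the data-generating process. Other authors feed back logarithms of counts (Fokianos and Tjøstheim, 2011) or place the network in a stationary latent Gaussian process (Mathur et al., 2026). No high-dimensional selection guarantee appears to be available for untransformed counts with coefficients of both signs.

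**Related methods.** Ising models can be learned from dynamics that do not mix (Bresler et al., 2018; Gaitonde and Mossel, 2023), but the variables there are bounded. Mossel and Sridhar (2026) recover nonstationary Hawkes networks in a regime where the intensities remain polylogarithmic. Regression methods that filter heavy-tailed covariates rely on independent observations with finite moments (Pensia et al., 2020; Liu and Novikov, 2024).

**Purpose and contributions.** This paper shows that an edge can be estimated without resolving the first difficulty, and that the second can be measured edge by edge from the data. Under the sparsity and magnitude bounds of Definition 2.1, the contributions are:

(i) an edgewise error bound for order-1 processes in terms of observed counts, with no stationarity, mixing, moment, or restricted eigenvalue condition (Theorem 4.1);

(ii) exact selection at any fixed order from $O(\log M)$ observations under a quantile condition that allows infinite means (Theorem 4.2 and Corollary 4.3);

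(iii) a lower bound matching the dependence on the dimension and the number of coincidences (Proposition 4.4);

(iv) a network covered by (ii) in which every aggregation of unstandardized LASSO supports fails (Proposition 4.5).

The main idea is that the response reveals when its unknown parents are small. A very large Poisson count carries very large noise, so it can rarely be cancelled precisely enough to produce a moderate, nonzero response. An online weighting rule exploits this to discount times at which a parent is large. It does so without knowing the parents, even if some irrelevant component is large at every time.

**Organization.** Section 2 introduces the process and a concentration inequality. Section 3 develops the estimation method. Section 4 states and proves the results, and Section 5 discusses findings, limitations, and extensions.

## 2 Background

### 2.1 Poisson GVAR processes

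**Process definition.** Let $\mathcal F_t$ denote the history of $X_t\in\mathbb Z_+^M$ through time $t$, including arbitrary initial values at times $t\le0$. In a Poisson GVAR($D$) process, the components of $X_t$ are independent given $\mathcal F_{t-1}$, with

$$
X_{t,m}\mid\mathcal F_{t-1}\sim\text{Poisson}\Big(\exp\Big\{\nu_m+\sum_{d=1}^D a_{dm}'X_{t-d}\Big\}\Big).
$$

The data are $X_1,\dots,X_T$, with $M\ge2$ and $T\ge3$. The *parents* of $X_{t,m}$ are the variables $X_{t-d,j}$ with $a_{dmj}\ne0$. The lag index is dropped when $D=1$. The excitatory graph $G^+$ has an edge $j\to m$ whenever some $a_{dmj}>0$.

A path $1\to2\to3$ with unit coefficients and zero intercepts already gives $\mathbb EX_{t,3}=\mathbb E\exp\{(e-1)e^\xi\}=\infty$ for $t\ge3$, where $\xi\sim\text{Poisson}(1)$. Papamichalis et al. (2025) note the same mechanism for forecasts.

**Definition 2.1** *(Regularity). Row $m$ is $Q$-regular if $|\nu_m|\le Q$ and at most $Q$ of the coefficients $a_{dmj}$ are nonzero, each with magnitude in $[1/Q,\log Q]$.*

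Every row is $Q$-regular for all large $Q$. The definition places no restriction on signs or cycles.

**Definition 2.2** *(Coincidences and overflows). For $D=1$, let*

$$
N_{mj}=\#\{2\le t\le T: X_{t-1,j}\ge1,\ 1\le X_{t,m}\le e^Q\},\qquad
O_m=\#\{2\le t\le T:X_{t,m}>e^Q\}.
$$

Coincidences refine pseudo-unidentifiability to individual edges. If a nonzero count of $j$ is never followed by a nonzero count of $m$, the likelihood is nonincreasing in $a_{mj}$.

**Conventions.** Fix $\delta\in(0,1/2)$ and put $\ell=\log(100D^2M^3T/\delta)$. Throughout, $Q$ is an integer satisfying

$$
Q\ge10^6,\qquad Te^{-Q}\le\ell. \tag{2.1}
$$

The notation $x\lesssim y$ means $x\le Q^cy$. The exponent $c$ depends only on $D$ and may change between occurrences.

### 2.2 Martingale concentration

The following standard inequalities of Freedman type are the only means used to control serial dependence.

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_n\in[-1,1]$, with $n\le T$, be adapted to a filtration $(\mathcal H_s)$. Put $\bar\xi_s=\mathbb E(\xi_s\mid\mathcal H_{s-1})$ and $V=\sum_s\mathbb E(\xi_s^2\mid\mathcal H_{s-1})$. Each of the following holds with probability at least $1-2Te^{-\ell}$.*

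*(a) If $\xi_s\ge0$, each of $\sum\xi_s$ and $\sum\bar\xi_s$ is at most twice the other plus $4\ell$.*

*(b) $|\sum(\xi_s-\bar\xi_s)|\le2\sqrt{\ell V}+\ell$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the variable $\exp\{\theta\sum(\xi_s-\bar\xi_s)-\theta^2V\}$ has mean at most one for $|\theta|\le1$. Hence $\theta\sum(\xi_s-\bar\xi_s)\le\theta^2V+\ell$ except with probability $e^{-\ell}$. For (a), take $\theta=\pm1/2$ and use $V\le\sum\bar\xi_s$. For (b), take a union bound over $\theta=\pm1/k$, $1\le k\le n$, and choose $k=\max\{1,\lceil\sqrt{V/\ell}\rceil\}$. □

## 3 Methods

This section develops the method for $D=1$. It consists of a response transformation, a weighting step, and a regression step.

Fix a $Q$-regular row $m$ with intercept $\nu$, coefficients $a$, and support $S$, and write $\eta(z)=\nu+a'z$. Even and odd times are treated separately. For a parity $p\in\{0,1\}$, let $t_s=2s+p$, and for the *rounds* $s=1,\dots,n$ with $t_s\le T$ set

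$$
Z_s=X_{t_s-1},\qquad Y_s=X_{t_s,m}.
$$

Let $\mathcal G_s=\mathcal F_{t_s}$, and let $\mathbb E_{s-1}$ denote expectation given $\mathcal G_{s-1}$. Given $\mathcal G_{s-1}$, the coordinates of $Z_s$ are independent Poisson variables with rates $\lambda_{s,j}>0$. Nothing else about these rates will be used. The tuning constants are

$$
K=e^Q,\qquad J=Q^4,\qquad U=Q^2J^2,\qquad R=Q^4U,\qquad\gamma=\frac1{8Q}.
$$

### 3.1 Response transformation

Define a bounded analogue of the logarithm, and its scaled increments, by

$$
\tau(y)=\int_0^1\{1-(1-v)^y\}\min(1/v,K)\,dv,\qquad\kappa(y)=y\{\tau(y)-\tau(y-1)\},
$$

with $\kappa(0)=0$. For $Y\sim\text{Poisson}(e^\eta)$, let

$$
\mu(\eta)=\mathbb E\tau(Y)=\int_0^1\{1-\exp(-ve^\eta)\}\min(1/v,K)\,dv,
$$

and let $\Psi$ be an antiderivative of $\mu$. The transformation enters only the estimator, and the process is unchanged. The function $\kappa$ serves as a soft indicator of a moderate, nonzero count.

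**Lemma 3.1.** *The following hold.*

*(a) $0\le\tau(y)\le\min(y,Q+1)$ and $\frac12\mathbb 1\{1\le y\le K\}\le\kappa(y)\le1$.*

*(b) $\mu(\eta)\le e^\eta$ and $\mu'(\eta)=\mathbb E\kappa(Y)\le\min(1,e^\eta,e^{Q-\eta})$.*

*(c) $\log\mu'$ is 1-Lipschitz.*

*(d) $\operatorname{var}\tau(Y)\le\mu'(\eta)$.*

*Proof.* Integration by parts gives, for $y\ge1$,

$$
\kappa(y)=K\int_0^{1/K}(1-v)^y\,dv=\frac{K\{1-(1-1/K)^{y+1}\}}{y+1}.
$$

Part (a) follows from $1-yv\le(1-v)^y\le1$ and $\int_0^1\min(1/v,K)\,dv=Q+1$.

With $\lambda=e^\eta$, differentiating the Poisson expectation gives $\mu'(\eta)=\lambda\mathbb E\{\tau(Y+1)-\tau(Y)\}=\mathbb E\kappa(Y)$. The bounds in (b) follow from (a), from $\kappa(y)\le\min\{y,K/(y+1)\}$, and from $\mathbb E(Y+1)^{-1}\le1/\lambda$.

The function $\kappa(y+1)/(y+1)$ is decreasing, and $y\kappa(y-1)$, taken as zero at $y=0$, is nondecreasing. By stochastic ordering, $e^{-\eta}\mu'(\eta)$ decreases and $e^\eta\mu'(\eta)=\mathbb E\{Y\kappa(Y-1)\}$ increases. This proves (c).

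Finally, the Poisson Poincaré inequality states that $\operatorname{var}f(Y)\le\lambda\mathbb E\{f(Y+1)-f(Y)\}^2$ for bounded $f$. The increments of $\tau$ lie in $[0,1]$, which gives (d). □

### 3.2 Weighting step

Let $g(x)=\min\{1,e^{(x-U)/J}\}$, a soft indicator that a covariate exceeds $U$. For order 1, put $o_s=\mathbb 1\{Y_s>K\}$.

---

**Algorithm 3.1** Weighting step.

**Require:** $(Z_s,Y_s,o_s)$ for $s=1,\dots,n$

1. Initialize $v_{1,j}\leftarrow1/M$ for every $j$.
2. For $s=1$ to $n$:
   - define $w_s(z)=\{1+\sum_jv_{s,j}g(z_j)\}^{-1}$ and set $w_s\leftarrow w_s(Z_s)$;
   - update $v_{s+1,j}\leftarrow v_{s,j}\big[1+w_sg(Z_{s,j})\{\gamma o_s-\kappa(Y_s)/2\}\big]$ for every $j$.

**Ensure:** weights $w_1,\dots,w_n$

---

The score $v_{s,j}$ rises when a large value of $j$ precedes an overflow and falls when it precedes a moderate response. A round is discounted when its large covariates have a high total score. The update is a variant of the Winnow rule of Littlestone (1988). Note that the function $w_s(\cdot)$ is $\mathcal G_{s-1}$-measurable.

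The analysis rests on the local flatness of Poisson distributions at large values.

**Lemma 3.2.** *Let $J\ge2$ be any integer and $U=Q^2J^2$. Let $\pi$ be a Poisson mass function with any rate $\lambda$. Suppose $0<H\le g$ and $|\log H(x+1)-\log H(x)|\le1/J$. Then there is a set $\mathcal X$ of integers at least $U/2$ such that*

$$
\sum_{x\notin\mathcal X}\pi(x)H(x)\le e^{-Q},\qquad
\pi(x')H(x')\ge e^{-5}\pi(x)H(x)\quad(x\in\mathcal X,\ |x'-x|\le J).
$$

*Proof.* Take $\mathcal X=\{x\ge U/2:|x-\lambda|\le x/J\}$. For $x<U/2$ one has $H(x)\le e^{-Q^2/2}$. Every other $x\notin\mathcal X$ satisfies

$$
I(x):=x\{\lambda/x-1-\log(\lambda/x)\}\ge\frac{x}{4J^2}\ge\frac{Q^2}8.
$$

By the two Chernoff bounds, these values have total probability at most $2e^{-Q^2/8}$. This proves the first assertion.

If $x\in\mathcal X$ and $|y-x|\le J\le x/J$, then $|y-\lambda|\le2x/J$ and $\min(y,\lambda)\ge x/2$. Thus $|\log\{\pi(y)/\pi(y-1)\}|=|\log(\lambda/y)|\le4/J$. Summing over at most $J$ steps proves the second assertion. □

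**Lemma 3.3.** *For $j\in S$, the variable $H_s=w_sg(Z_{s,j})$ satisfies*

$$
\mathbb E_{s-1}\{H_s\kappa(Y_s)\}\le\frac\gamma{16}\mathbb E_{s-1}(H_so_s)+2e^{-Q}. \tag{3.1}
$$

*Proof.* Condition on $\mathcal G_{s-1}$ and on all coordinates of $Z_s$ except $x=Z_{s,j}$. Then $H_s=H(x)=g(x)/\{b+v_{s,j}g(x)\}$ for a constant $b\ge1$, so Lemma 3.2 applies. The predictor $\eta$ is affine in $x$, with slope of magnitude at least $1/Q$.

At most $4Q^2$ values $x\in\mathcal X$ have $-Q\le\eta\le2Q$. By Lemmas 3.1(b) and 3.2, all other values together contribute at most $2e^{-Q}$ to the mean of $H_s\kappa(Y_s)$.

Fix one of the former values, and consider the points $x'=x+k\operatorname{sign}(a_j)$ with $J/2<k\le J$. There are at least $J/2$ of them. At each, $\eta\ge-Q+Q^3/2\ge Q+1$, so $\mathbb P(Y_s>K)\ge1/2$ by Chebyshev's inequality. Lemma 3.2 therefore gives

$$
\pi(x)H(x)\le4e^5J^{-1}\,\mathbb E(H_so_s).
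$$

Summing over $x$ produces the coefficient $16e^5/Q^2\le\gamma/16$. Averaging over the other coordinates completes the proof. □

**Lemma 3.4.** *Run Algorithm 3.1 on any adapted input with $o_s\in\{0,1\}$ and $n\le T$.*

*(a) Always, $\sum_s(1-w_s)\kappa(Y_s)\le2+2\gamma\sum_so_s$.*

*(b) If (3.1) holds for $j$ in every round, then $\sum_sH_s\{\kappa(Y_s)+o_s\}\le340Q\ell$, outside the exceptional events of two applications of Lemma 2.3.*

*Proof.* The scores remain positive. Since $\sum_jv_{s,j}w_sg(Z_{s,j})=1-w_s$,

$$
0<\sum_jv_{n+1,j}=1+\sum_s(1-w_s)\{\gamma o_s-\kappa(Y_s)/2\}\le1+n.
$$

This proves (a).

For (b), put $A=\sum H_so_s$ and $B=\sum H_s\kappa(Y_s)$. The inequality $\log(1+x-y)\ge x/2-2y$ holds for $0\le x\le1$ and $0\le y\le1/2$. Hence

$$
\gamma A/2-B\le\log(v_{n+1,j}/v_{1,j})\le\log\{M(1+n)\}\le\ell.
$$

Apply Lemma 2.3(a) to both $A$ and $B$. By (3.1) and (2.1),

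$$
B\le\frac\gamma8(2A+4\ell)+4ne^{-Q}+4\ell\le\frac{\gamma A}4+9\ell.
$$

Together these give $\gamma A\le40\ell$ and $B\le19\ell$. □

Thus, for order 1, the weights retain nearly all moderate responses unless overflows dominate. Rounds with a large parent and a nonzero response receive total weight $\lesssim\ell$.

### 3.3 Regression step

Define features with values in $[0,U]$ by

$$
\phi_0(z)=1,\qquad\phi_j(z)=\min(z_j,U),\qquad\phi_{M+j}(z)=\mathbb 1\{z_j>U\}\qquad(1\le j\le M).
$$

Their weighted coincidence counts are $W_k=\sum_sw_s\kappa(Y_s)\mathbb 1\{\phi_k(Z_s)\ne0\}$. The loss and penalty are

$$
\mathcal L(b)=\sum_sw_s\big\{\Psi(b'\phi(Z_s))-\tau(Y_s)\,b'\phi(Z_s)\big\},
$$

$$
P(b)=6U\sum_{k=1}^{2M}\sqrt{\ell W_k}\,|b_k|+\sum_{j=1}^MW_{M+j}|b_j|.
$$

---

**Algorithm 3.2** Regression step for row $m$.

**Require:** data, $Q$, and $\delta$

1. For each parity, compute the weights by Algorithm 3.1.
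2. For each parity, find $\hat b$ minimizing $\mathcal L+P$ over $\|b\|_1\le R$, to within additive error one.

**Ensure:** for each $j$, the estimate $\hat a_{mj}\leftarrow\hat b_j$ from the parity with the larger $W_j$

---

The loss is a matching loss in the sense of Auer et al. (1995). The first penalty follows the data-driven weights of Hansen et al. (2015). The second suppresses covariates that are often large before a moderate response, since these cannot be parents.

**Computation.** The objective is convex, and its subgradients have entries $\lesssim T\sqrt\ell$. Mirror descent on the $\ell_1$ ball (Beck and Teboulle, 2003) therefore reaches the required accuracy in $\lesssim T^2\ell\log M$ iterations, each costing $O(MT)$. All rows together take $M^2\,\mathrm{poly}(Q,T,\ell)$ operations, counting evaluations of the explicit scalar functions above as single operations.

## 4 Results

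### 4.1 Edgewise estimation for order-1 processes

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Consider any Poisson GVAR(1) process with any initial state, and let $Q$ satisfy (2.1). With probability at least $1-\delta$, the output of Algorithm 3.2 satisfies*

$$
\Big(N_{mj}-\frac{O_m}Q\Big)(\hat a_{mj}-a_{mj})^2\le Q^C\ell
$$

*simultaneously for every $Q$-regular row $m$ and every $j$.*

*Proof.* Fix a regular row and a parity. The argument uses at most $10M^2$ applications of Lemma 2.3, none involving $\hat b$. Over all rows and parities, their total failure probability is at most $40M^3Te^{-\ell}<\delta$. Assume that all of them succeed.

*Step 1: a comparison parameter.* Call $z$ *clean* if $z_j\le U$ for all $j\in S$, and call round $s$ clean if $Z_s$ is. Since $g(x)=1$ for $x>U$ and $\mathbb 1\{Y_s\ge1\}\le2\kappa(Y_s)+o_s$, Lemmas 3.3 and 3.4(b) give

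$$
\sum_{s\text{ not clean}}w_s\mathbb 1\{Y_s\ge1\}\lesssim\ell,\qquad\text{and hence}\qquad W_{M+j}\lesssim\ell\quad(j\in S). \tag{4.1}
$$

Define $b^*_0=\nu$, $b_j^*=a_j$, and $b^*_{M+j}=-2Q^2U\,\mathbb 1\{j\in S\}$. Then $\|b^*\|_1\le R$. The predictor $\theta_s=b^{*\prime}\phi(Z_s)$ equals $\eta(Z_s)$ in clean rounds and is at most $-Q$ otherwise. Put

$$
\Delta=\hat b-b^*,\qquad u_s=\Delta'\phi(Z_s),\qquad
\omega_s(z)=w_s(z)\mu'(\eta(z))\mathbb 1\{z\text{ clean}\}.
$$

Write $\omega_s=\omega_s(Z_s)$ and $\mathcal E=\sum_s\omega_su_s^2$. Note that $\|\Delta\|_1\le2R$ and $|u_s|\le2RU$.

*Step 2: isolating one coefficient.* The aim is to show that, for every $j\le M$,

$$
\sqrt{W_j-W_{M+j}}\;|\Delta_j|\lesssim\sqrt{\mathcal E}+\sqrt\ell. \tag{4.2}
$$

Let $\pi_s$ be the mass function of $Z_s$ given $\mathcal G_{s-1}$, and let $e_j$ be the $j$th unit vector. For $1\le z_j\le U$, set

$$
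f_s(z)=\min\{\pi_s(z)\omega_s(z),\ \pi_s(z-e_j)\omega_s(z-e_j)\},
$$

and set $f_s(z)=0$ otherwise. Define

$$
h_s=\frac{f_s(Z_s)-f_s(Z_s+e_j)}{\pi_s(Z_s)},\qquad F_s=\sum_zf_s(z),\qquad F=\sum_sF_s.
$$

Both terms in the numerator lie in $[0,\pi_s(Z_s)\omega_s]$. Thus $|h_s|\le\omega_s\le1$ and $\mathbb E_{s-1}|h_s|\le2F_s$. Summation by parts gives, for every feature $k$,

$$
\mathbb E_{s-1}\{h_s\phi_k(Z_s)\}=\sum_zf_s(z)\{\phi_k(z)-\phi_k(z-e_j)\}=F_s\mathbb 1\{k=j\}.
$$

Lemma 2.3 now yields $\sum|h_s|\le4(F+\ell)$ and

$$
\Big|\sum_sh_s\phi_k(Z_s)-F\,\mathbb 1\{k=j\}\Big|\le U(2\sqrt{2\ell F}+\ell).
$$

Combine these bounds with coefficients $\Delta_k$, and apply the Cauchy–Schwarz inequality to $\sum h_su_s$:

$$
F|\Delta_j|\le2\sqrt{(F+\ell)\mathcal E}+2RU(2\sqrt{2\ell F}+\ell).
$$

Adding $\ell|\Delta_j|\le2R\ell$ and dividing by $\sqrt{F+\ell}$ gives $\sqrt{F+\ell}\,|\Delta_j|\lesssim\sqrt{\mathcal E}+\sqrt\ell$.

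It remains to compare $F$ with

$$
W_j-W_{M+j}=\sum_sw_s\kappa(Y_s)\mathbb 1\{1\le Z_{s,j}\le U\}.
$$

Decreasing $z_j$ by one preserves cleanness and cannot decrease $w_s(z)$. By Lemma 3.1(c), it reduces $\mu'(\eta(z))$ by a factor of at most $e^{|a_j|}\le Q$. If $\lambda_{s,j}\le2U$, then also $\pi_s(z-e_j)\ge\pi_s(z)/(2U)$. If $\lambda_{s,j}>2U$, the conditional probability of $Z_{s,j}\le U$ is at most $(2/e)^U\le e^{-Q}$. In either case,

$$
\mathbb E_{s-1}\big[\omega_s\mathbb 1\{1\le Z_{s,j}\le U\}\big]\le2UQF_s+e^{-Q}.
$$

The left side is the conditional mean of the $s$th summand of $W_j-W_{M+j}$, restricted to clean rounds. Lemma 2.3(a), (2.1), and (4.1) give $W_j-W_{M+j}\lesssim F+\ell$, proving (4.2).

*Step 3: the residuals.* Let $r_s=w_s\{\tau(Y_s)-\mu(\theta_s)\}$. In a round that is not clean,

$$
|r_s|\le(Q+1)w_s\mathbb 1\{Y_s\ge1\}+e^{-Q}.
$$

By (4.1), these rounds contribute $\lesssim\ell$ to $\sum|r_su_s|$.

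In a clean round, given $\mathcal G_{s-1}$ and $Z_s$, the residual has mean zero and variance at most $\omega_s$. Put

$$
\Gamma_k=\sum_{s\text{ clean}}r_s\phi_k(Z_s),\qquad\Omega_k=\sum_s\omega_s\mathbb 1\{\phi_k(Z_s)\ne0\}.
$$

Apply Lemma 2.3 with $\mathcal H_{s-1}=\mathcal G_{s-1}\vee\sigma(Z_s)$. For $k\ge1$, it gives

$$
|\Gamma_0|\le2\sqrt{\ell\Omega_0}+(Q+1)\ell,\qquad
|\Gamma_k|\le2U\sqrt{\ell\Omega_k}+(Q+1)U\ell,\qquad
\Omega_k\le2W_k+4\ell.
$$

The triangle inequality for the Euclidean norm with weights $\omega_s$ gives

$$
|\Delta_0|\sqrt{\Omega_0}\le\sqrt{\mathcal E}+U\sum_{k\ge1}|\Delta_k|\sqrt{\Omega_k}.
$$

Since $4\sqrt2<6$ and $\|\Delta\|_1\le2R$, it follows that

$$
\sum_sr_su_s\le2\sqrt{\ell\mathcal E}+6U\sum_{k\ge1}\sqrt{\ell W_k}\,|\Delta_k|+Q^c\ell. \tag{4.3}
$$

*Step 4: the basic inequality.* As in the self-concordance argument of Bach (2010), integrating Lemma 3.1(c) twice gives

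$$
\Psi(\theta+u)-\Psi(\theta)-\mu(\theta)u\ge\mu'(\theta)(e^{-|u|}-1+|u|)\ge\frac{\mu'(\theta)u^2}{2+|u|}.
$$

Therefore

$$
\mathcal L(\hat b)-\mathcal L(b^*)\ge\frac{\mathcal E}{3RU}-\sum_sr_su_s. \tag{4.4}
$$

Combine this with $(\mathcal L+P)(\hat b)\le(\mathcal L+P)(b^*)+1$, (4.1), and (4.3):

$$
\frac{\mathcal E}{3RU}+\sum_{j=1}^MW_{M+j}|\hat b_j|
\le2\sqrt{\ell\mathcal E}+6U\sum_{k\ge1}\sqrt{\ell W_k}\big(|\Delta_k|+|b_k^*|-|\hat b_k|\big)+Q^c\ell.
$$

The expression in parentheses vanishes when $b_k^*=0$ and is always at most $2|\Delta_k|$. For $j\in S$, the term with $k=M+j$ is $\lesssim\ell$ by (4.1). The term with $k=j$ is $\lesssim\sqrt{\ell\mathcal E}+\ell$ by (4.1) and (4.2).

There are at most $2Q$ such terms, so the right side is $\lesssim\sqrt{\ell\mathcal E}+\ell$. Consequently,

$$
\mathcal E\lesssim\ell,\qquad\sum_jW_{M+j}|\hat b_j|\lesssim\ell.
$$

*Step 5: conclusion.* Inequality (4.2) now gives $(W_j-W_{M+j})\Delta_j^2\lesssim\ell$ for every $j$. Also, by Step 4 and (4.1),

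$$
W_{M+j}\Delta_j^2\le2RW_{M+j}(|\hat b_j|+|a_j|)\lesssim\ell.
$$

Hence $W_j\Delta_j^2\lesssim\ell$ for both parities.

One parity contains at least $N_{mj}/2$ coincidences. For that parity, Lemmas 3.1(a) and 3.4(a) give

$$
W_j\ge\frac{N_{mj}}4-2-2\gamma O_m=\frac14\Big(N_{mj}-\frac{O_m}Q\Big)-2.
$$

The parity chosen by the algorithm has at least this value of $W_j$. Since $\Delta_j^2\le4R^2$, the result follows. □

**Selection.** Set estimates of magnitude at most $1/(2Q)$ to zero. On the event of the theorem, every pair in a regular row with

$$
N_{mj}-O_m/Q>4Q^{C+2}\ell
$$

is correctly classified as excitatory, inhibitory, or absent. This inequality can be checked from the data. The other rows of the network may be dense or explosive, and the counts of $j$ may be arbitrarily large.

### 4.2 Exact selection at any order

At higher orders, an old covariate can influence more recent ones. The following result handles this by selecting one lag at a time. It assumes only a bound on a fixed empirical quantile of each component.

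**Theorem 4.2.** *Fix integers $D\ge1$ and $q\ge2$, and a level $L\ge1$. Put $\varepsilon=\{8(D+1)(q+1)^{D+1}\}^{-1}$, and let $\mathcal B$ be the event that each component exceeds $L$ at no more than $\varepsilon T$ of the times $1,\dots,T$.*

*There are a constant $C=C(D,q,L)$ and an algorithm using $M^2\,\mathrm{poly}(T,\ell)$ operations with the following property. For every Poisson GVAR($D$) process whose rows are $q$-regular, and every $T\ge C\log(M/\delta)$,*

$$
\mathbb P\big(\mathcal B\cap\{\text{the signed support is not recovered exactly}\}\big)\le\delta.
$$

*Proof.* Step 3 defines a constant $\rho\in(0,1)$ depending only on $D,q,L$. Take

$$
Q=\big\lceil\max\{10^6,\ q,\ 8D/\rho,\ \log(T/\ell)\}\big\rceil.
$$

Define $J_0=2Q$ and $J_i=Q^{14}J_{i-1}^2$. Use $J=J_D$ in place of $Q^4$, with $U=Q^2J^2$ and $R=Q^4U$ as before. All three are at most $Q^c$. By increasing $C$, the ratio $T/\ell$ can be made larger than any given constant.

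Fix a row $m$. Define rounds $s\le n=\lfloor T/(D+1)\rfloor$ by

$$
t_s=s(D+1),\qquad Y_s=X_{t_s,m},\qquad Z_s^d=X_{t_s-d},\qquad\mathcal G_s=\mathcal F_{t_s}.
$$

Let $\eta_s$ be the log conditional mean of $Y_s$, and call a round clean if all parents of $Y_s$ are at most $U$. At most $10D^2M^2$ applications of Lemma 2.3 are made per row. They all succeed with probability at least $1-\delta$.

*Step 1: weighting.* For each lag $d$, run Algorithm 3.1 on $(Z_s^d,Y_s)$ with $o_s=1$. Call the resulting weights $w_s^d$, and put $w_s=\prod_dw_s^d$.

To verify (3.1), write $\zeta_i=\sum_{d\le i}a_{dm}'Z_s^d$. The claim is that, for $0\le i<D$ and any $\mathcal F_{t_s-i-1}$-measurable $b$,

$$
\mathbb E\{\mu'(b+\zeta_i)\mid\mathcal F_{t_s-i-1}\}\le(i+1)Q^{-3}\quad\text{whenever }|b|>J_i. \tag{4.5}
$$

For $i=0$, this follows from Lemma 3.1(b). For $i\ge1$, the event $|b+a_{im}'Z_s^i|\le J_{i-1}$ forces some parent at lag $i$ to be at least $J_i/(2Q^2)$. Given the other coordinates, at most $3QJ_{i-1}$ values of that parent are compatible with the event. By Stirling's formula, any Poisson distribution gives mass at most $x^{-1/2}$ to a value $x\ge1$. A union bound over the parents bounds the conditional probability of the event by

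$$
Q\cdot3QJ_{i-1}\cdot\sqrt{2Q^2/J_i}\le Q^{-3}.
$$

On its complement the induction hypothesis applies. This proves (4.5).

Now fix a parent $x=Z^d_{s,j}$, and condition on $\mathcal F_{t_s-d-1}$ and the other coordinates of $Z_s^d$. Then $\eta_s=b(x)+\zeta_{d-1}$ with $b$ affine, and $H(x)=w_s^dg(x)$ satisfies the hypotheses of Lemma 3.2. At most $3QJ_{d-1}$ values have $|b(x)|\le J_{d-1}$. Those in $\mathcal X$ each satisfy $\pi(x)H(x)\le e^5J^{-1}\mathbb EH$. Using (4.5) for the values with $|b(x)|>J_{d-1}$,

$$
\mathbb E\{H\kappa(Y_s)\}\le\big(3e^5QJ_{D-1}/J_D+DQ^{-3}\big)\mathbb EH+e^{-Q}\le\frac\gamma{16}\mathbb EH+e^{-Q}.
$$

This is (3.1) with $o_s=1$. Since $w_s\le w_s^d$ and $1-w_s\le\sum_d(1-w_s^d)$, Lemma 3.4 gives

$$
\sum_{s\text{ not clean}}w_s\lesssim\ell,\qquad\sum_s(1-w_s)\kappa(Y_s)\le2D(1+\gamma n). \tag{4.6}
$$

*Step 2: selection by lag.* Proceed through $d=1,\dots,D$. At stage $d$, use as features the intercept, all covariates at lags at least $d$, and the covariates already selected at smaller lags. Clip each covariate at $U$. Minimize $\mathcal L$, without a penalty, over $\|b\|_1\le R$ to within one. Select the covariates at lag $d$ whose estimates exceed $1/(2q)$ in magnitude, and record their signs. The computational bound follows as in Section 3.3.

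Suppose the earlier stages were correct. The feature set is then a deterministic set containing every parent. Let $b^*$ be the true parameter on this set, and define $\Delta,u_s,r_s$ as before. Put $\omega_s=w_s\mu'(\eta_s)\mathbb 1\{s\text{ clean}\}$ and $\mathcal E=\sum\omega_su_s^2$.

Inequality (4.4) still holds. Bound the clean residuals by Lemma 2.3(b), and the others by $|r_s|\le(Q+1)w_s$ and (4.6). For $n\ge\ell$, this gives

$$
\mathcal E\le3RU\Big(1+\sum_sr_su_s\Big)\lesssim\sqrt{n\ell}.
$$

Fix $j$, and let $\pi_s$ be the mass function of $Z_s^d$ given $\mathcal H_{s-1}=\mathcal F_{t_s-d-1}$. Let $I_s$ indicate that all parents of $Y_s$ at lags below $d$ are zero. Put

$$
p_s(z)=\pi_s(z)\,\mathbb E(\omega_sI_s\mid\mathcal H_{s-1},Z_s^d=z).
$$

Set $f_s(z)=\min\{p_s(z),p_s(z-e_j)\}$ if $z_j=1$, and $f_s(z)=0$ otherwise. With $0/0=0$, define

$$
h_s=\frac{f_s(Z_s^d)-f_s(Z_s^d+e_j)}{p_s(Z_s^d)}\,\omega_sI_s,\qquad F_s=\sum_zf_s(z),\qquad F=\sum_sF_s.
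$$

Again $|h_s|\le\omega_s$. The product of $h_s$ with a feature at a smaller lag is zero, because of $I_s$. For the remaining features, summation by parts shows that the product has conditional mean $F_s$ for feature $(d,j)$ and zero otherwise. Lemma 2.3(b) and the Cauchy–Schwarz inequality give

$$
F|\Delta_{dj}|\lesssim\sqrt{n\mathcal E}+\sqrt{n\ell}\lesssim n(\ell/n)^{1/4}. \tag{4.7}
$$

*Step 3: a lower bound on $F$.* Define $F_s^0\in[0,1]$ in the same way as $F_s$, with $w_s$ replaced by one. Each vector occurs in at most one of the pairs $(z,z-e_j)$ with $z_j=1$. Thus

$$
F_s\ge F_s^0-\mathbb E\{(1-w_s)\kappa(Y_s)\mid\mathcal H_{s-1}\}. \tag{4.8}
$$

Let $\mathcal A$ consist of $Z^d_{s,j}$, the parents of $Y_s$, and all their ancestors at times after $t_{s-1}$. It has at most $(q+1)^D$ members. These have at most $(q+1)^{D+1}$ parents at times up to $t_{s-1}$. Call a round $s\ge2$ *calm* if all of those parents are at most $L$. Their positions are the same in every round up to a time shift. On $\mathcal B$, therefore, at most $1+(q+1)^{D+1}\varepsilon T\le n/2$ rounds fail to be calm.

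Put $\beta=q+q^2L$ and $\alpha=\exp(-\beta-e^\beta)$. In a calm round, a member of $\mathcal A$ has log-rate in $[-\beta,\beta]$ whenever the earlier members lie in $\{0,1\}$. It then takes each of the values $0$ and $1$ with conditional probability at least $\alpha$.

In particular, all members at lags above $d$ vanish with probability at least $\alpha^{|\mathcal A|}$. On that event, consider the vectors $z$ with $z_j=1$ whose other coordinates in $\mathcal A$ vanish. They have total $\pi_s$-mass at least $\alpha^{|\mathcal A|}$, and each satisfies $\pi_s(z-e_j)\ge\alpha\pi_s(z)$.

Given $Z_s^d=z$ or $Z_s^d=z-e_j$, all later members vanish with probability at least $\alpha^{|\mathcal A|}$. When they do, the round is clean, $I_s=1$, and $\mu'(\eta_s)\ge\alpha\kappa(1)\ge\alpha/2$. Hence in every calm round,

$$
\mathbb E(F_s^0\mid\mathcal G_{s-1})\ge\rho:=\tfrac12\alpha^{3(q+1)^D+2}.
$$

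This constant does not depend on $Q$.

Apply Lemma 2.3(a) to $F_s^0$ with the filtration $(\mathcal G_s)$, and to $(1-w_s)\kappa(Y_s)$ with $(\mathcal H_s)$. By (4.6) and (4.8), on $\mathcal B$ and for large $T/\ell$,

$$
F\ge\rho n/4-4D(1+\gamma n)-6\ell\ge\rho n/8,
$$

where $4D\gamma\le\rho/16$ was used.

Finally, (4.7) gives $|\Delta_{dj}|\le Q^c(\ell/n)^{1/4}$. Since $Q$ grows only logarithmically in $T/\ell$, this is below $1/(2q)$ when $C$ is large. Stage $d$ is therefore correct, and induction completes the proof. □

**Corollary 4.3.** *Suppose every row is $q$-regular, and $G^+$ has no cycles or self-loops and no directed path with more than $d^+$ edges. There is a constant $C(D,q,d^+)$ such that, from any initial condition, $T\ge C\log(M/\delta)$ observations suffice to recover the signed support in polynomial time with probability at least $1-2\delta$.*

*Proof.* It suffices to find $L$ with $\mathbb P(\mathcal B)\ge1-\delta$. Let the depth of a component be the length of the longest path in $G^+$ ending there. Put $\varepsilon_k=\varepsilon(2q)^{k-d^+}$ and $L_{-1}=1$. Choose $L_k\ge L_{k-1}$ so that a Poisson variable of rate $\exp(q+q^2L_{k-1})$ exceeds $L_k$ with probability at most $\varepsilon_k/8$.

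By induction, each component of depth $k$ exceeds $L_k$ at most $\varepsilon_kT$ times. Indeed, one of its excitatory parents exceeds $L_{k-1}$ at no more than $D+q\varepsilon_{k-1}T=D+\varepsilon_kT/2$ times. Among the other times, Lemma 2.3(a) allows at most $\varepsilon_kT/4+4\ell$ exceedances. The total is at most $\varepsilon_kT$ for large $C$. These $M$ applications of the lemma fail with total probability at most $\delta$. Take $L=L_{d^+}$. □

The sign restriction of Hall et al. (2019) corresponds to $d^+=0$, and the graphical constraint of Ruiz (2020) to $d^+=1$. For every $d^+\ge2$, the corollary includes processes with infinite means.

### 4.3 Lower bounds

The first result shows that the rate $\sqrt{\log M/N_{mj}}$ cannot be improved in general, even when events are rare.

**Proposition 4.4.** *Let $M=2k$ with $k\ge16$, let $p,\epsilon\in(0,1]$, and let $a\in\{0,1\}$. Consider order-1 processes with $X_0=0$ and all intercepts equal to $\log p$. Under $\mathbb P_i$, $1\le i\le k$, let*

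$$
a_{k+j,j}=a+\epsilon\,\mathbb 1\{j=i\}\qquad(1\le j\le k),
$$

*with all other coefficients zero. Then $\mathbb E_iN_{k+j,j}$ lies between absolute constant multiples of $Tp^2$. There is an absolute constant $c_0>0$ such that, if $Tp^2\epsilon^2\le c_0\log M$, every estimator satisfies*

$$
\max_i\ \mathbb P_i\Big(\max_j|\hat a_{k+j,j}-a_{k+j,j}|\ge\epsilon/2\Big)\ge\frac12.
$$

*Proof.* Let $Z\sim\text{Poisson}(p)$. The probability of a coincidence at a given time is at most $p\,\mathbb E(e^{2Z};Z\ge1)=O(p^2)$. It is at least the probability that both counts equal one, which is at least $p^2\exp(-1-e^2)$.

Let $\mathbb P_0$ denote the process with no perturbed coefficient. The Kullback–Leibler divergence of $\text{Poisson}(\lambda)$ from $\text{Poisson}(\lambda e^{-u})$ is $\lambda(u-1+e^{-u})\le\lambda u^2/2$ for $u\ge0$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\tfrac12Tp\epsilon^2\,\mathbb E(Z^2e^{2Z})=O(Tp^2\epsilon^2).
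$$

For small $c_0$, this is at most $\frac14\log k$. Fano's inequality then shows that any rule for identifying $i$ has worst-case error probability at least $1-(\frac14\log k+\log2)/\log k\ge1/2$. An estimator with all errors below $\epsilon/2$ would identify $i$. □

With $a=1$ and $p\ge e^{-Q}$, the rows are $Q$-regular and the proposition gives the estimation bound. With $a=0$ and $\epsilon=1$, it shows that selection requires of order $\log M$ coincidences. Taking also $p=1$ shows that the order $\log M$ in Corollary 4.3 is optimal.

The second result concerns methods built on LASSO supports. Its mechanism, interpolation by columns with one dominant entry, is the one used by Lecué and Mendelson (2017) to show failure of basis pursuit under weak moment conditions.

**Proposition 4.5.** *Consider the stationary order-1 process in dimension $M=3k+2$ whose graph consists of an edge $1\to2$ and $k$ separate paths of length two. Let all intercepts be zero and all nonzero coefficients be one. Suppose $T\to\infty$ and $k\ge2T\log^2T$.*

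*With probability tending to one, the following holds simultaneously for all $\lambda>0$, all finite lists of times $t_i\in\{0,\dots,T\}$, and all responses $y_i$. Every minimizer of*

$$
\sum_i\big\{\exp(b_0+b'X_{t_i})-y_i(b_0+b'X_{t_i})\big\}+\lambda\|b\|_1
$$

*has $b_1=0$.*

*Proof.* Let $\xi\sim\text{Poisson}(1)$, and let $r$ be the least integer with $\mathbb P(\xi>r)\le1/T$. Then $r\sim\log T/\log\log T$, so $e^r/\log T\to\infty$. Since $1/T<\mathbb P(\xi\ge r)\le2\mathbb P(\xi=r)$,

$$
\mathbb P(\xi=r+1)\ge\frac1{2T(r+1)}.
$$

In one path, consider the source at time $t-2$, the middle component at time $t-1$, and the terminal component at time $t$. These triples are independent over $t=0,\dots,T$. Fix $t$. With probability at least $1/\{8T(r+1)\}$, its source equals $r+1$ and the other $T$ sources are at most $r$.

Condition on this event. By Chernoff bounds, with probability $1-o(1)$, the corresponding middle count is at least $2e^r$ and all other middle counts are at most $1.5e^r$. Then, with probability $1-o(1)$, the terminal count at time $t$ is at least $\frac12\exp(2e^r)$, while the others sum to at most $T^2\exp(1.5e^r)$. For large $T$, the terminal component $j$ therefore satisfies

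$$
X_{t,j}-\sum_{t'\ne t}X_{t',j}>T^2 \tag{4.9}
$$

with probability at least $1/(T\log T)$.

The paths are independent. With probability at least $1-(T+1)T^{-2}$, every $t$ has a component satisfying (4.9). Also, $\sum_tX_{t,1}\le T^2$ with probability tending to one.

Work on these events. At a minimizer, let $r_t$ be the sum of the residuals of the observations with $t_i=t$. The optimality conditions require $|\sum_tr_tX_{t,j}|\le\lambda$ for every $j$, with equality when $b_j\ne0$. If all $r_t$ vanish, then $b=0$. Otherwise, apply (4.9) at a time maximizing $|r_t|$ to obtain

$$
\lambda>T^2\max_t|r_t|\ge\Big|\sum_tr_tX_{t,1}\Big|.
$$

Thus $b_1=0$. □

The proposition covers every block bootstrap and jackknife sample. No intersection, union, or vote over the resulting supports contains the edge $1\to2$, and this includes the LASSO-based aggregation schemes of Ruiz (2020). The failure persists for $T$ of order $M/\log^2M$, whereas Corollary 4.3 recovers the same network from $O(\log M)$ observations. The statement concerns the displayed penalty, without standardization of the columns.

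## 5 Discussion

**Findings.** For a regular row of an order-1 process whose target counts do not overflow, $\mathrm{poly}(Q)\log(MT/\delta)$ coincidences suffice to classify an edge, whatever the rest of the network does. In the worst case, of order $\log M$ coincidences are necessary. The obstacle to selection in this setting is therefore the scarcity of coincidences, which is observable, and stability need not be established. At any fixed order, a quantile bound can replace moment conditions for regular networks.

**Challenges.** The constants are far too large for the stated tuning values to be used in practice, and no simulations are reported. The lower bound does not address the dependence on $Q$. The constants in Section 4.2 grow very rapidly with the order, the in-degree, and the length of excitatory paths.

The lower bound on nonzero coefficient magnitudes is used for estimation as well as selection, since it ensures that the noise of a large parent reaches the response. Theorem 4.1 is uninformative for a pair whose target overflows at least $Q$ times as often as the pair has a coincidence.

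**Future work.** Overflowing responses give very precise linear equations in the coefficients, and it would be useful to know whether these can be exploited in polynomial time. Other open questions are the best polynomial dependence on the in-degree, an edgewise bound at higher orders, and a practical calibration of the weighting step.
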